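# How Many Workers Does It Take to Tell Whether Firm Effects Add Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firm effects describe the wage changes of movers exactly when difference-in-differences sum to zero around every cycle of the mobility network. Huang, Lamadon, Mogstad, Shaikh and Wilhelm (2026) test this condition on moves made by at least two workers, and measure its failure by the smallest tolerance that reconciles it with the data. This paper determines how far both procedures can be improved in the worst case. There are $K$ firms and $N$ independently sampled workers. Wage changes are bounded, at least half of each firm's workers stay, and violations are measured in root mean square with each gap capped at one. For large $K$ and $K\le N\le K^2/\log K$, I find the smallest uniformly detectable violation up to constant factors. For a fixed small violation and any sufficiently small tolerance $\varepsilon$, the number of workers needed is of order
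$$K^{4/3}+\frac{\varepsilon^2K^2}{\log(2+\varepsilon^3K)}.$$
Detection therefore takes order $K^{4/3}$ workers, while tests confined to repeated moves need at least order $K^{3/2}$. Ruling out a fixed positive tolerance takes order $K^2/\log K$. The optimal test uses single movers and needs no condition on how well the network is connected.

## 1 Introduction

Since Abowd, Kramarz and Margolis (1999), regressions with worker and firm fixed effects have been the standard way to measure what firms pay. Huang, Lamadon, Mogstad, Shaikh and Wilhelm (2026), henceforth HLMSW, show that suitably adjusted firm effects reproduce the wage changes of movers if and only if a *cycle condition* holds. The condition says that the signed sum of difference-in-differences around every cycle of moves is zero. Kline (2024) gives a related characterization.

HLMSW put the condition to two empirical uses. They test it, and they report the smallest relaxation of exogeneity under which their bounds on pay dispersion are nonempty. Both uses meet the same obstacle. Their Italian sample has 164,196 movers spread over 118,948 origin–destination pairs, so more than 60 percent of these pairs have a single mover. The test, based on Anatolyev and Sølvsten (2023), discards those pairs. The bounds keep them and impute their noise variance from the other pairs.

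This paper asks three questions. How many workers does the best test of the cycle condition need? How much is lost by discarding single movers? How many workers are needed to show that a violation exceeds a stated tolerance, without imputing variances?

I answer them for independently sampled workers with bounded wage changes, assuming that at least half of each firm's workers stay. The guarantees are uniform over all connected mobility networks on $K$ firms. A violation is measured by the root mean square error of the best firm effects, with each error capped at one. Consider a violation of fixed small size.

The answer to the first question is order $K^{4/3}$ workers. No test has uniform power when the number of workers per firm stays bounded. The main difficulty in attaining this rate is that the firm effects and stayer trends are unknown. Plugging in estimates can bias a quadratic test statistic by order $K$, whereas the signal to be detected is only of order $K^{2/3}$. I remove this bias on arbitrary networks, in a way that remains stable when the cycle condition is false.

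The answer to the second question is a polynomial factor. Until there are order $K^{3/2}$ workers, the moves made by two or more of them may contain no cycle at all.

The answer to the third question is order $K^2/\log K$ workers for any fixed small tolerance, which is nearly one worker per pair of firms. Theorem 3.1 gives the whole transition between zero and fixed tolerance, including the logarithm.

The closest earlier results concern tests of whether two discrete distributions are equal. Hiding rare cells among common ones is a device of Batu et al. (2013) and Chan et al. (2014). At zero tolerance, my lower bound adapts that device, and its rate is the one Diakonikolas and Kane (2016) obtain for Hellinger distance on $K^2$ points. Valiant and Valiant (2011) showed that a fixed tolerance makes such problems nearly linear in the number of points. Canonne et al. (2022) found the transition for total variation distance up to a logarithmic factor, and Kania et al. (2025) study it in other models. My use of moment matching and Chebyshev polynomials follows Wu and Yang (2019).

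Two features go beyond those results. The upper bound holds with $2K$ unknown regression coefficients and no condition on the design. The lower bound respects a tolerance imposed on every move separately, and matches the upper bound up to constants. The test borrows products of independent fits from Newey and Robins (2018) and Kline, Saggio and Sølvsten (2020), and leverage arguments from Forster and Warmuth (2002) and Cohen et al. (2015). In complementary work, Kwon and Pecenco (2026) show that fit tests cannot reveal selection that is absorbed by the firm effects. The limits below concern violations that are visible in the population.

Section 2 sets up the problem. Section 3 gives the main theorem and the test, and Section 4 applies the theorem to the size of violations. Proofs are in the Appendix.

## 2 Preliminaries

**Population and sample.** A worker has origin firm $O$, destination firm $D$ and wage change $\Delta$, with joint law $P$. The sample consists of $N$ independent draws. For a cell $e=(o,d)$, write $P_e=P\{O=o,D=d\}$ and $m_e=E[\Delta\mid O=o,D=d]$, with $m_e=0$ if $P_e=0$. Let $\mathcal E$ be the set of cells with $o\ne d$ and $P_e>0$. On $\mathcal E$, put $\mathrm{DID}(o,d)=m_{od}-m_{oo}$.

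**Assumption 2.1.** (i) $|\Delta|\le1$. (ii) $P_{oo}\ge\sum_{d\ne o}P_{od}$ for every $o$. (iii) The moves in $\mathcal E$ connect all $K$ firms when directions are ignored.

Let $\mathcal P_K$ be the class of these laws. It places no lower bound on firm sizes, mobility shares or the strength of the connections.

**Two measures of a violation.** For firm effects $a\in\mathbb R^K$, define the gap $\xi_{od}(a)=\mathrm{DID}(o,d)-(a_d-a_o)$, and set
$$\varepsilon^*(P)=\min_a\max_{e\in\mathcal E}|\xi_e(a)|,\qquad \rho(P)^2=\inf_a\sum_{e\in\mathcal E}P_e\min\{1,\xi_e(a)^2\}.$$
Each is zero exactly when the cycle condition holds. The second measure is large only if the violation affects many workers. Section 3.4 explains its cap.

The first measure is the smallest uniform exogeneity tolerance at which the program in Section 8.2 of HLMSW is feasible, with additivity and common trends maintained. In that program, additivity makes the average effects equal to $a_d-a_o$, and common trends makes the effect on movers equal to $\mathrm{DID}(o,d)$. The tolerance must therefore cover every gap. Conversely, a gap $\xi_e$ can be offset by $-\xi_eP_e/(1-P_e)$ in all other cells, and this is no larger in magnitude because $P_e\le1/2$.

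**The testing problem.** For $\varepsilon\in[0,1]$ and $\delta\in(0,1]$, define
$$\mathrm{Err}(N,K,\varepsilon,\delta)=\inf_\phi\Big\{\sup_{\varepsilon^*(P)\le\varepsilon}E_P\phi+\sup_{\rho(P)\ge\delta}E_P(1-\phi)\Big\}.$$
The infimum is over all randomized tests. The suprema are over $P\in\mathcal P_K$, and an empty supremum is zero. The case $\varepsilon=0$ is the test of the cycle condition.

**Example 2.1.** Let $k=\lfloor K/4\rfloor$. Choose $k$ pairs of origins and $k$ pairs of destinations, using $4k$ distinct firms. The moves between them split into $k^2$ blocks $\{o,o'\}\times\{d,d'\}$. Call a block *twisted* if its DIDs equal $+1$ on $(o,d)$ and $(o',d')$ and $-1$ on the other two moves.

The signed sum around a twisted block is $4$, so every $a$ leaves a gap of at least one in magnitude on one of its moves. If $n$ blocks are twisted and each of their moves has probability $p$, then
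$$\rho(P)^2\ge np.\tag{1}$$

## 3 Detecting Violations

### 3.1 Necessary and sufficient sample sizes

Define
$$t=\sqrt N+N\varepsilon^2,\qquad L=1+\log(1+\varepsilon^2\sqrt N),\qquad r=\frac KN\sqrt{\frac tL}.$$

**Theorem 3.1 (smallest detectable violation).** *For every $\eta\in(0,1)$ there are positive constants $c$, $C$ and $K_0$, depending only on $\eta$, with the following property. Let $K\ge K_0$, $K\le N\le K^2/\log K$, $\varepsilon\in[0,1]$ and $\delta\in(0,1]$.*

*(i) If $\delta^2\le c\min\{1,r\}$, then $\mathrm{Err}(N,K,\varepsilon,\delta)\ge1-\eta$.*

*(ii) If $\delta^2\ge Cr$, then $\mathrm{Err}(N,K,\varepsilon,\delta)\le\eta$.*

A test that ignores the data has total error one. Part (i) says that no test does appreciably better. Its proof uses only populations in which stayers have zero wage change, so knowing the stayer trends would not help.

At $\varepsilon=0$ the rate is $r=K/N^{3/4}$. Within the range of the theorem, a small violation $\delta$ is thus uniformly detectable if and only if $N$ is at least of order $K^{4/3}\delta^{-8/3}$.

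**Example 2.1 (continued).** The following calculation gives the intuition for $\varepsilon=0$. Put a share of order $\delta^2$ of the workers on order $K^2$ rare moves, each made by $x_0\asymp N\delta^2/K^2$ workers on average. Put a constant share on common moves, each made by about one worker on average. Let every mover have $\Delta=\pm1$.

In one population all signs are fair coin flips. In another, each rare move has a random sign shared by everyone who makes it, so a constant fraction of the blocks are twisted. A single mover looks the same in both. The second population produces order $K^2x_0^2$ extra pairs of co-movers with equal signs, while the common moves make this count fluctuate by order $\sqrt N$. The two are comparable when $\delta^2\asymp K/N^{3/4}$.

### 3.2 A rate-optimal test

For $\theta=(\gamma,a)\in\mathbb R^{2K}$ and $e=(o,d)$, define $z_e$ by $z_e'\theta=\gamma_o+a_d$. The cycle condition says that, for some $\theta$, $m_e=z_e'\theta$ on all supported cells, including the stayer cells. Write $z_i$ for the vector of worker $i$'s cell.

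Draw eight independent Poisson numbers with mean $\nu=N/16$, and form disjoint samples of these sizes. If the sizes sum to more than $N$, do not reject. Let $\kappa=\sqrt N/K$, and let $[x]$ be the point of $[-2,2]$ nearest to $x$.

1. **Pilot fit.** From sample 1, compute $V=\sum z_iz_i'$ and $\hat\theta=V^+\sum z_i\Delta_i$. Keep the cells
$$G=\{e:\ z_e\in\operatorname{range}V,\ z_e'V^+z_e\le\kappa/8\}.$$
In all later samples use only workers in $G$, and take all inverses on the range of $V$.

2. **Design matrix.** From sample 2, compute $\hat B=\kappa V+\sum z_iz_i'$. Put $R_e=z_e'\hat B^{-1}z_e$ and $G'=\{e\in G:R_e\le K^{-1/4}\}$.

3. **Three updates.** For $j=1,2,3$, use sample $2+j$ to compute
$$\theta_j=\hat\theta+\hat B^{-1}\sum z_i\big(\Delta_i-[z_i'\hat\theta]\big).$$
Put $H=\{e\in G':|z_e'\theta_3|\le3\}$.

4. **Statistic.** For $j=1,2$, let $S_{je}$ be the sum of $\Delta_i-z_e'\theta_j$ over the workers of sample $5+j$ in cell $e$. Let $n_e$ count the workers of sample 8 in cell $e$. Compute
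$$T=\sum_{e\in H}g(n_e)S_{1e}S_{2e}+\sum_{e\in G'\setminus H}n_e,$$
where $g$ is the weight function of Lemma A.1 with $J=\max\{2,\lfloor L/5\rfloor\}$.

The test rejects if $T>C_*t$, for a constant $C_*$ depending only on $\eta$.

Single movers enter every fit. The three updates share the matrix $\hat B$, so they have the same conditional mean even when the cycle condition fails. The product $S_{1e}S_{2e}$ then estimates a multiple of the squared residual from one additive model. The weight $g$ raises the contribution of rare cells by a factor of order $L$. The last sum in $T$ counts workers whose fitted wage change is implausibly large.

The test does not use $\delta$. It also keeps its size under the weaker null that $\sum_{\mathcal E}P_e\xi_e(a)^2\le\varepsilon^2$ for some $a$. Its constants are chosen for the proof and are not calibrated for applied use.

### 3.3 Relationship to the test on repeated moves

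Call a move *repeated* if at least two sampled workers make it. HLMSW test the cycle restrictions of the network of repeated moves.

**Proposition 3.1 (cost of discarding single movers).** *Let $K\ge4$, $\eta\in(0,1)$ and $0<\delta\le1/4$. There is $P\in\mathcal P_K$ with $\rho(P)\ge\delta$ such that, whenever $N\le\sqrt\eta\,K^{3/2}/(100\delta^2)$, the repeated moves form a forest with probability at least $1-\eta$.*

A forest has no cycle restriction to test. For fixed $\delta$ and $K^{4/3}\ll N\ll K^{3/2}$, the test of Section 3.2 detects this population while the network of repeated moves offers nothing to reject.

### 3.4 Why the gaps are capped

Without the cap in $\rho$, no test would have uniform power in the range of Theorem 3.1.

**Proposition 3.2 (one unseen move).** *For $K\ge3$ there is $P\in\mathcal P_K$ with $\sum_{\mathcal E}P_e\xi_e(a)^2\ge1/20$ for every $a$, against which every level-$\alpha$ test of the cycle condition has power at most $\alpha+N/K^2$.*

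The population is a long job ladder closed into a cycle by one very rare move. The cap stops such a move from dominating the measure.

## 4 Measuring the Size of Violations

A rejection at $\varepsilon=0$ leaves open whether the violation is large. The next result shows how quickly the required sample grows with the tolerance to be ruled out.

**Corollary 4.1 (price of a tolerance).** *Fix $\eta<1/2$ and $\delta\in(0,1]$ with $\delta^2\le c$, where $c$ is as in Theorem 3.1. There is $\varepsilon_0>0$ such that, for all large $K$ and all $\varepsilon\in[0,\varepsilon_0]$, the smallest $N$ with $\mathrm{Err}(N,K,\varepsilon,\delta)\le\eta$ lies between two positive constant multiples of*
$$K^{4/3}+\frac{\varepsilon^2K^2}{\log(2+\varepsilon^3K)}.$$
*The constants depend only on $\eta$ and $\delta$.*

Tolerances up to order $K^{-1/3}$ cost only a constant factor. Beyond that point, small violations on common moves can imitate large violations on rare moves. The same mechanism limits confidence statements about the minimal tolerance.

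**Corollary 4.2 (lower confidence bounds).** *Let $\eta$, $c$, $K$ and $N$ be as in Theorem 3.1, and let $\delta\in(0,1]$ satisfy $\delta^2\le c/2$. Suppose a statistic $\hat\varepsilon$ satisfies $P\{\hat\varepsilon\le\varepsilon^*(P)\}\ge1-\eta$ for all $P\in\mathcal P_K$. Then there is $P\in\mathcal P_K$ with $\rho(P)\ge\delta$ under which, with probability at least $1-3\eta$,*
$$\hat\varepsilon\le\frac{2\delta^2}{c}\,\frac{\sqrt{N\log K}}{K}.$$

For fixed $\delta$ and $N\ll K^2/\log K$, the right side tends to zero although $\varepsilon^*(P)\ge\delta$. A stronger uniform guarantee needs further assumptions. The variance imputation of HLMSW is an example of an assumption with such content. It excludes the second population of Example 2.1, where wage changes have variance zero on rare moves and variance one on common moves.

## 5 Conclusion

The cycle condition is testable in the population, but the sample needed depends strongly on the claim being made. Under Assumption 2.1, uniform detection of a fixed violation takes order $K^{4/3}$ workers, and the network of repeated moves is not enough to reach that rate. Ruling out a fixed small tolerance takes order $K^2/\log K$.

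These are worst-case statements. They do not conflict with the rejection that HLMSW report, since particular violations can be much easier to find. I do not determine sharp constants or treat $N>K^2/\log K$.

## Appendix A. Proofs

The symbol $\lesssim$ denotes an inequality up to an absolute constant, and $\|y\|_B^2=y'By$. For large $K$ in the range of Theorem 3.1,
$$1\le L\le2\log K,\qquad r\ge KN^{-3/4},\qquad r\ge\frac{\varepsilon K}{\sqrt{2N\log K}},\qquad t\le3Nr.\tag{2}$$
The second inequality uses $u\ge1+\log u$ with $u=t/\sqrt N$. The fourth follows from the second and third.

### A.1 Auxiliary results

A Poisson sample consists of a Poisson number of independent draws. Four standard facts are used. For the first two, see Last and Penrose (2017).

- **Mecke's formula.** If a Poisson sample $\mathcal S$ has mean count $\lambda_e$ in cell $e$, then $E\sum_{i\in\mathcal S}F(e_i,\mathcal S\setminus i)=\sum_e\lambda_eE\,F(e,\mathcal S)$ for $F\ge0$.
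- **Poincaré's inequality.** If $X$ is Poisson with mean $\lambda$, then $\operatorname{Var}g(X)\le\lambda E(g(X+1)-g(X))^2$.
- **Bernstein's inequality.** If $S$ sums a function bounded by $b$ over a Poisson sample, then $\Pr\{|S-ES|>x\}\le2\exp\{-x^2/(2\operatorname{Var}S+2bx/3)\}$.
- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $p\times p$ matrices with $M=\sum EX_i\succ0$ and $X_i\preceq M/s$. Then $\sum X_i\succeq M/2$ with probability at least $1-p\exp(-s/8)$.

**Lemma A.1 (cell weights).** *For every integer $J\ge2$ there is a function $g$ on the nonnegative integers with the following properties. If $X$ is Poisson with mean $\lambda$ and $\psi(\lambda)=\lambda^2Eg(X)$, then*
$$\tfrac1{40}\min\{\lambda,J\lambda^2\}\le\psi(\lambda)\le2\lambda,\qquad Eg(X)^2\lesssim\frac{81^J}{(1+\lambda)^2},\qquad\operatorname{Var}g(X)\lesssim\frac{81^J\lambda}{(1+\lambda)^4}.$$

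*Proof.* Let $\lambda_j=4J\sin^2(j\pi/J)$, and define
$$Q(\lambda)=\sum_kq_k\lambda^k=\prod_{j=1}^{J-1}\Big(1-\frac\lambda{\lambda_j}\Big)=\frac{4^{J-1}}{J^2}\prod_{j=1}^{J-1}\frac{\lambda_j-\lambda}{4J}.$$
This is the Fejér polynomial, which satisfies $Q(4J\sin^2u)=\sin^2(Ju)/(J\sin u)^2$. Its smallest root $\lambda_1$ lies in $[16/J,40/J]$. Hence:

- on $[0,\lambda_1]$, $0\le Q\le1-J\lambda/40$;
- on $[\lambda_1,4J]$, $0\le Q\le4/(J\lambda)\le1/4$;
- on $[4J,\infty)$, $|Q|\le(\lambda/J)^{J-1}/J^2\le e^\lambda/4$.

Put $g(k)=\{1-(k+1)!\,q_{k+1}\}/(k+1)$. Then $\lambda Eg(X)=1-e^{-\lambda}Q(\lambda)$, which gives the bounds on $\psi$.

The coefficients of $Q$ alternate in sign and vanish for $k\ge J$. So $k!|q_k|\le(4J)^k|q_k|\le Q(-4J)\le8^J$ for $k<J$. It follows that $|g(k)|\lesssim9^J/(k+1)$ and $|g(k+1)-g(k)|\lesssim9^J/(k+1)^2$. Now apply Poincaré's inequality and the bound $E(X+1)^{-p}\lesssim(1+\lambda)^{-p}$ for $p=2,4$. ∎

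**Lemma A.2 (small gaps imitate large ones).** *Let $J\ge1$ be an integer, $0<\varepsilon\le1$ and $0<x_0\le\varepsilon/(200J)$. There is a finitely supported signed measure $\sigma$ on $\{(x,\mu):0\le x\le J/25,\ |\mu|\le\varepsilon\}$, symmetric in $\mu$, such that*
$$\int(1+Jx)\,d|\sigma|\lesssim(Jx_0/\varepsilon)^2$$
*and, for every polynomial $f(x,y)$ of degree at most $J$,*
$$\int e^{-2x}f(x,x\mu)\,d\sigma=e^{-2x_0}\Big\{\tfrac12f(x_0,x_0)+\tfrac12f(x_0,-x_0)-f(x_0,0)\Big\}.$$

*Proof.* **Step 1: Interpolation nodes.** Let $\ell_s$ be the Lagrange polynomials for the nodes $s\in\{0\}\cup\{1+j^2:0\le j\le J\}$. Fix a complex $z$ with $|z|\le1$. Both $|\ell_0(z)|$ and $|\ell_1(z)|$ are at most $2\prod_{i\ge1}(1+2/i^2)$. For $s=1+j^2$ with $j\ge1$,
$$|\ell_s(z)|\le\frac1s\prod_{\substack{0\le i\le J\\ i\ne j}}\frac{i^2+2}{|j^2-i^2|}\lesssim\frac1{sj^2}\frac{(J!)^2}{(J-j)!(J+j)!}\le\frac{e^{-j^2/(2J)}}{sj^2}.$$
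Here the product of the denominators equals $(J-j)!(J+j)!/2$, and the factorial ratio equals $\prod_{i=1}^j\{1-j/(J+i)\}$. Therefore
$$\sum_s(1+s)e^{s/(2J)}|\ell_s(z)|\lesssim1.\tag{3}$$

**Step 2: The measure.** Put $h=1/(100J)$ and $b=x_0/(2\varepsilon h)\le1/4$. For nodes $s,s'$, define
$$F_{ss'}(u)=\ell_s(\varepsilon b+u)\,\ell_{s'}(\varepsilon b-u),\qquad c_{ss'}=\tfrac12F_{ss'}(b)+\tfrac12F_{ss'}(-b)-F_{ss'}(0).$$
Let $\sigma$ put mass $c_{ss'}e^{2(x-x_0)}$ at $x=h(s+s')$, $\mu=\varepsilon(s-s')/(s+s')$, with $0/0=0$. The support is as stated, and $c_{ss'}=c_{s's}$ gives the symmetry.

Interpolation at the node pairs reproduces the polynomial $(\alpha,\alpha')\mapsto f(h(\alpha+\alpha'),\varepsilon h(\alpha-\alpha'))$ exactly. At $(\varepsilon b+u,\varepsilon b-u)$ this polynomial equals $f(x_0,x_0u/b)$. Taking $u=b,-b,0$ gives the identity.

Finally, Cauchy's formula gives
$$c_{ss'}=\frac1{2\pi i}\oint_{|u|=1/2}\frac{b^2F_{ss'}(u)}{u(u^2-b^2)}\,du.$$
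Thus $|c_{ss'}|$ is at most $6b^2$ times the average of $|F_{ss'}|$ on the circle. Applying (3) to each factor of $F_{ss'}$ yields $\int(1+Jx)\,d|\sigma|\lesssim b^2$. ∎

**Lemma A.3 (inverting a sampled design matrix).** *Let $B_0\succ0$, and let finitely many vectors $z_e$ satisfy $z_e'B_0^{-1}z_e\le1/8$. For independent Poisson counts $n_e$ with means $\lambda_e$, put $\hat B=B_0+\sum n_ez_ez_e'$, $B=E\hat B$ and $R_e=z_e'\hat B^{-1}z_e$. For every fixed $y$,*
$$E\|\hat B^{-1}By-y\|_B^2\le8\sum_e\lambda_eE[R_e](z_e'y)^2\le\|y\|_B^2.$$

*Proof.* Let $u=\hat B^{-1}By$. Adding a point to cell $e$ divides $z_e'u$ by $1+R_e$, by the Sherman–Morrison formula. Since $u'By=u'\hat Bu$, Mecke's formula gives
$$E[u'Bu-u'By]=E\sum_e\lambda_e(z_e'u)^2\{1-(1+R_e)^{-2}\}\le2E\sum_e\lambda_eR_e(z_e'u)^2.$$
Also $u'By\ge2y'By-y'\hat By$, so $E[u'By]\ge y'By$. Using $R_e\le1/8$,
$$E\|u-y\|_B^2\le E[u'Bu-u'By]\le4\sum_e\lambda_eE[R_e](z_e'y)^2+\tfrac12E\|u-y\|_B^2.$$
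The left side is finite because $\hat B\succeq B_0$. Rearranging gives the first inequality, and $R_e\le1/8$ gives the second. ∎

### A.2 Proof of Theorem 3.1(i)

**Step 1: Random populations.** Let $\pi$ be a law on pairs $(x,\mu)\in[0,\infty)\times[-1,1]$. Draw a pair independently from $\pi$ for each $o\ne d$. Attach to $(o,d)$ a Poisson number of workers with mean $2x$. Mark them independently $+1$, $-1$ or $0$, with probabilities $(1+\mu)/4$, $(1-\mu)/4$ and $1/2$.

A worker marked $\pm1$ moves from $o$ to $d$ with $\Delta=\pm1$. A worker marked $0$ stays at $o$ with $\Delta=0$. Give each firm a further Poisson number of stayers with mean $2N/K$ and $\Delta=0$.

Given the pairs, these workers in random order form a Poisson sample with mean size $\Lambda=2N+2\sum x_{od}$ from a law $P$. This law has $P_{od}=x_{od}/\Lambda$ and $\mathrm{DID}(o,d)=\mu_{od}$, and it satisfies Assumption 2.1(i)–(ii). The sample has fewer than $N$ workers with probability at most $2/N$, by Chebyshev's inequality.

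The marks attached to one pair of firms form a word $w=(w_1,\dots,w_n)$, with probability
$$q_\pi(w)=p(w)\frac{2^n}{n!}\int e^{-2x}f_w(x,x\mu)\,d\pi,\qquad f_w(x,y)=\prod_{i=1}^n(x+w_iy).$$
Here $p(w)$ is the probability of the $n$ marks when $\mu=0$. The words are independent, and given them the law of the sample does not depend on $\pi$.

**Step 2: Two priors.** For a small constant $c_0>0$, put
$$x_0=c_0\frac N{K^2}\min\{1,r\}\le\frac{c_0}K\sqrt{\frac tL},\qquad\beta=\frac N{4K^2}.$$
If $N\varepsilon^2\le\sqrt N$, set $\sigma=0$. Otherwise $t\le2N\varepsilon^2$, and we set $J=\lceil3L\rceil$. By (2),
$$Jx_0/\varepsilon\le4c_0\sqrt{2NL}/K\le8c_0.$$
For small $c_0$, Lemma A.2 then supplies $\sigma$, with $\int d|\sigma|\lesssim c_0^2$ and $\int x\,d|\sigma|\lesssim Jx_0^2/\varepsilon^2\lesssim c_0^2N/K^2$.

Let $\tau$ be $\sigma$ minus its image under $(x,\mu)\mapsto(x,0)$. Its positive and negative parts $\tau^\pm$ have equal mass. Let $\Gamma$ be the law under which $\mu=0$ and $2x$ is standard exponential. Writing $\mathbf 1_{(x,\mu)}$ for a unit point mass, define
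$$\pi_0=\tfrac12\mathbf 1_{(x_0,0)}+\tfrac12\tau^++\beta\Gamma+\zeta\mathbf 1_{(0,0)},$$
$$\pi_1=\tfrac14\mathbf 1_{(x_0,1)}+\tfrac14\mathbf 1_{(x_0,-1)}+\tfrac12\tau^-+\beta\Gamma+\zeta\mathbf 1_{(0,0)},$$
where $\zeta$ makes the total mass one. For small $c_0$, we have $\zeta\ge0$, and both priors have $Ex\le N/K^2$.

**Step 3: The samples are close.** Write $q_0,q_1$ for the two word laws. The component $\Gamma$ gives $q_0(w)\ge\beta p(w)2^{-n-1}$. Define
$$A_w(x,\mu)=\tfrac12f_w(x,x\mu)+\tfrac12f_w(x,-x\mu)-f_w(x,0).$$
Expanding the product shows that $A_w=0$ for $n\le1$ and $|A_w|\le(2x)^n\mu^2$. By the symmetry of $\sigma$,
$$\frac{q_1(w)-q_0(w)}{p(w)}=\frac{2^{n-1}}{n!}\Big\{e^{-2x_0}A_w(x_0,1)-\int e^{-2x}A_w\,d\sigma\Big\}.\tag{4}$$
Let $\chi^2=\sum_w(q_1(w)-q_0(w))^2/q_0(w)$.

Suppose first that $N\varepsilon^2\le\sqrt N$. Then (4) is at most $x_0^24^n/n!$ in magnitude, so $\chi^2\lesssim x_0^4/\beta$. In this case $t^2\le4N$.

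In the other case, (4) vanishes for $n\le J$, by Lemma A.2 applied to $f_w(x,y)-f_w(x,0)$. For $n>J$ its magnitude is
$$\lesssim J^2x_0^2\,\frac{(4J/25)^n}{n!}\le J^2x_0^2\,(4e/25)^n,$$
because $x_0\le J/25$ and $\varepsilon^2\int d|\sigma|\lesssim J^2x_0^2$. Since $(4e/25)^2<1/5$,
$$\chi^2\lesssim\frac{J^4x_0^4}\beta\sum_{n>J}(2/5)^n\lesssim\frac{x_0^4}\beta2^{-J}\le\frac{x_0^4}\beta\frac N{t^2}.$$
The last step uses $2^{-J}\le e^{-2L}$.

In both cases $K^2\chi^2\lesssim K^4x_0^4/t^2\le c_0^4$. The total variation distance between the two sample laws is at most $\frac12\{(1+\chi^2)^{K^2}-1\}^{1/2}$. Choose $c_0$ so that this is at most $\eta/4$.

**Step 4: The populations are separated.** Under either prior, each move is supported independently with probability at least $1/2$. So Assumption 2.1(iii) fails with probability at most $K^2(3/4)^{K-2}$. Under $\pi_0$, taking $a=0$ shows that $\varepsilon^*(P)\le\varepsilon$.

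Under $\pi_1$, each block of Example 2.1 is twisted with all four intensities equal to $x_0$ with probability at least $4^{-4}$, independently across blocks. With probability tending to one, there are at least $k^2/512$ such blocks. Since $E\Lambda\le4N$, we have $\Lambda\le16N/\eta$ with probability at least $1-\eta/4$. On these events, (1) gives
$$\rho(P)^2\ge\frac{k^2x_0}{512\Lambda}\ge c\min\{1,r\}$$
for a constant $c>0$ depending only on $\eta$.

Apply any test to the first $N$ workers of the Poisson sample. Steps 1, 3 and 4 show that its two worst-case errors sum to at least $1-\eta/2-o(1)$. This is at least $1-\eta$ for large $K$. ∎

### A.3 Proof of Theorem 3.1(ii)

Take $C\ge1$. Then $r\le1$, so (2) gives $N\ge K^{4/3}$ and $Nr\ge KN^{1/4}\ge K^{4/3}$. Note also that $\kappa\le1$ and $\kappa K=\sqrt N$.

We analyze the test with an unlimited supply of workers, which changes its outcome with probability at most $2/N$. The eight samples are then independent Poisson samples with cell means $\lambda_e=\nu P_e$. For a set of cells $A$, write $\lambda(A)=\sum_A\lambda_e$. Define
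$$B=\kappa V+\sum_G\lambda_ez_ez_e',\qquad\bar\theta=\hat\theta+\hat B^{-1}\sum_G\lambda_ez_e\big(m_e-[z_e'\hat\theta]\big),\qquad b_e=m_e-z_e'\bar\theta.$$
Thus $\bar\theta$ is the mean of each $\theta_j$ given samples 1 and 2.

**Step 1: Few workers are discarded.** Put $v_e=z_e'V^+z_e$. A worker added to sample 1 in cell $e$ has leverage $v_e/(1+v_e)$ if $z_e\in\operatorname{range}V$, and leverage one otherwise. This leverage is at least $\kappa/9$ outside $G$, and at least $v_e/2$ on $G$. Leverages in any sample sum to at most $2K$. Mecke's formula, applied to samples 1 and 2 in turn, gives
$$E\lambda(G^c)\le\frac{18K}\kappa,\qquad E\sum_G\lambda_ev_e\le4K,\qquad\sum_G\lambda_e\bar R_e\le4K.\tag{5}$$
Here $\bar R_e=E[R_e\mid\text{sample 1}]\le1/8$, which depends only on the cells of sample 1. Since $K/\kappa\le KN^{1/4}$,
$$E\lambda\big((G')^c\big)\le18K/\kappa+4K^{5/4}\le22Nr.\tag{6}$$

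**Step 2: The bias is small under the null.** Suppose $\sum_{\mathcal E}P_e\xi_e(a)^2\le\varepsilon^2$. Let $\theta^*=(\gamma,a)$ with $\gamma_o=m_{oo}-a_o$, and put $\xi_e=m_e-z_e'\theta^*$ for all cells. Then $\sum\lambda_e\xi_e^2\le\nu\varepsilon^2$. Replace $\theta^*$ by its projection on the range of $V$. This leaves $z_e'\theta^*$ unchanged on $G$ and on the cells of sample 1.

Write $f=\hat\theta-\theta^*=f_0+f_1$, where the following sums run over sample 1:
$$f_0=V^+\sum z_i\xi_{e_i},\qquad f_1=V^+\sum z_i(\Delta_i-m_{e_i}).$$
Least squares is an orthogonal projection, so $Ef'Vf\le\nu\varepsilon^2+2K$.

In the regression of $\xi$ on $z$, a worker added in cell $e\in G$ has residual $(\xi_e-z_e'f_0)/(1+v_e)$. The expected residual sum of squares is at most $\nu\varepsilon^2$. Mecke's formula gives
$$E\sum_G\lambda_e(\xi_e-z_e'f_0)^2\le4\nu\varepsilon^2.\tag{7}$$
Given the cells of sample 1, $z_e'f_1$ is a weighted sum of independent, centered, bounded terms whose squared weights sum to $v_e$. Its conditional second moment is at most $v_e$, and its conditional fourth moment is $\lesssim v_e^2$.

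Let $\omega_e=z_e'\hat\theta-[z_e'\hat\theta]$. Since $|m_e|\le1$, for $e\in G$ we have
$$|\omega_e|\le(|z_e'f-\xi_e|-1)_+\le|z_e'f_0-\xi_e|+(z_e'f_1)^2.$$
By (5) and (7), $E\sum_G\lambda_e\omega_e^2\lesssim\nu\varepsilon^2+\kappa K\le t$.

Substituting $m_e-[z_e'\hat\theta]=\xi_e+\omega_e-z_e'f$ into the definition of $\bar\theta$ yields
$$\bar\theta-\theta^*=(f-\hat B^{-1}Bf)+\hat B^{-1}By,\qquad y=B^{-1}\Big\{\kappa Vf+\sum_G\lambda_ez_e(\xi_e+\omega_e)\Big\}.$$
By Cauchy–Schwarz, $\|y\|_B^2\le\kappa f'Vf+\sum_G\lambda_e(\xi_e+\omega_e)^2$, which has mean $\lesssim t$.

Apply Lemma A.3 given sample 1, with $B_0=\kappa V$. It gives $E\|\hat B^{-1}By\|_B^2\lesssim t$. Together with (5) and (7), it also gives
$$E\|f-\hat B^{-1}Bf\|_B^2\lesssim E\sum_G\lambda_e(z_e'f_0)^2+E\sum_G\lambda_e\bar R_ev_e\lesssim\nu\varepsilon^2+\kappa K.$$
Hence, under the null,
$$E\sum_G\lambda_eb_e^2\lesssim t.\tag{8}$$

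**Step 3: The updates are stable under every $P$.** Let $s=\lceil24\log K\rceil$. Condition on sample 1 and on the size of sample 2, which is at least $\nu/2$ with probability $1-o(1)$. Apply the matrix Chernoff bound to the terms $z_iz_i'\mathbf 1\{e_i\in G\}$ of sample 2, together with $s$ copies of $\kappa V$.

Each term is at most $\kappa V$. The mean of the sum dominates both $s\kappa V$ and $B/2$, and the sum itself is at most $s\hat B$. So the event
$$\mathcal B=\{B\preceq4s\hat B\}$$
has probability $1-o(1)$, uniformly in $P$.

Given samples 1 and 2, the vectors $u_j=\theta_j-\bar\theta$ are independent and centered. On $\mathcal B$, their common covariance $\Sigma$ satisfies
$$\Sigma\preceq9\hat B^{-1}B\hat B^{-1}\preceq36s\hat B^{-1}\preceq144s^2B^{-1}.\tag{9}$$
For $e\in G'$, the variable $z_e'u_j$ is therefore a centered Poisson sum with variance at most $36sK^{-1/4}$. Its terms are bounded by $3\max_{e'\in G}(R_eR_{e'})^{1/2}\le3K^{-1/8}$. By Bernstein's inequality and a union bound, the event
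$$\mathcal U=\{|z_e'u_j|\le1/2\text{ for all }e\in G'\text{ and }j=1,2,3\}$$
has probability $1-o(1)$. On $\mathcal U$,
$$|z_e'\theta_1|,\,|z_e'\theta_2|\le4\ \text{ on }H,\qquad|b_e|\ge1\ \text{ on }G'\setminus H.\tag{10}$$

**Step 4: The statistic concentrates.** Define
$$W=\sum_H\psi(\lambda_e)b_e^2+\lambda(G'\setminus H).$$
Given samples 1–5, the terms of $T$ are independent across cells. On $\mathcal U$ and for $e\in H$, (10) gives $|ES_{je}|\le5\lambda_e$ and $\operatorname{Var}S_{je}\le25\lambda_e$. By Lemma A.1,
$$\operatorname{Var}\{g(n_e)S_{1e}S_{2e}\}\lesssim Eg(n_e)^2(\lambda_e^2+\lambda_e^3)+\lambda_e^4\operatorname{Var}g(n_e)\lesssim81^J\lambda_e.$$
The conditional variance of $T$ is thus $\lesssim81^JN\lesssim\exp(L)N\lesssim t^2$.

The conditional mean of $T$ given samples 1–5 is
$$W-\sum_H\psi(\lambda_e)b_ez_e'(u_1+u_2)+u_1'\Psi u_2,\qquad\Psi=\sum_H\psi(\lambda_e)z_ez_e'\preceq2B.$$
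Now condition only on samples 1, 2 and 5, which determine $W$ and $\Psi$. On $\mathcal B$, (9) and Cauchy–Schwarz show that the linear term has second moment $\lesssim s^2W$. The last term has second moment $\operatorname{tr}(\Psi\Sigma\Psi\Sigma)\lesssim s^4K$.

Since $t\ge K^{2/3}$, we have $s^2\lesssim t$ and $s^4K\lesssim t^2$. Apply Chebyshev's inequality at both levels of conditioning. There is then $C_1=C_1(\eta)$ such that, for large $K$ and with probability at least $1-\eta/4$, the sample sizes sum to at most $N$, the event $\mathcal U$ holds, and
$$|T-W|\le W/2+C_1t.\tag{11}$$

**Step 5: Size.** On $\mathcal U$, (10) gives $W\le2\sum_G\lambda_eb_e^2$. Under the null, (8) and Markov's inequality bound the right side by $C_2t$ with probability at least $1-\eta/4$, where $C_2=C_2(\eta)$. With $C_*=C_1+2C_2$, the size is at most $\eta/2$.

**Step 6: Power.** Suppose $\rho(P)\ge\delta$, and put $\ell_e=\min\{1,b_e^2\}$. If $\bar\theta=(\bar\gamma,\bar a)$, then $\xi_{od}(\bar a)=b_{od}-b_{oo}$. By Assumption 2.1(ii),
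$$\delta^2\le2\sum_{\mathcal E}P_{od}(\ell_{od}+\ell_{oo})\le2\sum_eP_e\ell_e.$$
For large $C$, (6) gives $\lambda((G')^c)\le\nu\delta^2/4$ with probability at least $1-\eta/4$. In that case $\sum_{G'}\lambda_e\ell_e\ge\nu\delta^2/4$.

On $\mathcal U$, Lemma A.1 and (10) give
$$W\ge\tfrac1{40}\sum_{G'}\min\{\lambda_e,J\lambda_e^2\}\,\ell_e.$$
If the cells with $\lambda_e\ge1/J$ carry at least half of $\sum_{G'}\lambda_e\ell_e$, then $W\gtrsim N\delta^2$. Otherwise the remaining cells do. There are at most $K^2$ of them, so Cauchy–Schwarz gives $\sum\lambda_e^2\ell_e\ge(\nu\delta^2/8)^2/K^2$ over those cells. Since $J\ge L/10$,
$$W\gtrsim\min\Big\{N\delta^2,\frac{LN^2\delta^4}{K^2}\Big\}\ge\min\{C/3,C^2\}\,t,$$
by (2) and the definition of $r$. For large $C$, (11) now forces $T>C_*t$. The power is at least $1-\eta/2$. ∎

### A.4 Remaining proofs

*Proof of Proposition 3.1.* Make every block of Example 2.1 twisted, and give each of its moves probability $p=\delta^2/k^2$. Attach each of the at most three unused firms by one move of probability $p$ with $\Delta=0$. Movers have total probability below $1/2$. Distribute the rest among stayers with $\Delta=0$ so that Assumption 2.1(ii) holds. By (1), $\rho(P)\ge\delta$.

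Any $j$ given moves are all repeated with probability at most $(Np)^{2j}$, by a union bound over the workers who make them. There are at most $K^j$ cycles of length $j$. Since $k\ge K/8$, the bound on $N$ gives $K(Np)^2\le\eta/2$. The repeated moves therefore contain a cycle with probability at most $\sum_{j\ge1}(\eta/2)^j\le\eta$. ∎

*Proof of Proposition 3.2.* Give each move $(j,j+1)$, for $j<K$, probability $1/(4K)$ and $\Delta=1$. Give the move $(K,1)$ probability $K^{-2}$ and $\Delta=0$. Distribute the rest among stayers with $\Delta=0$ so that Assumption 2.1(ii) holds. For every $a$, the gaps sum to $K-1$. By Cauchy–Schwarz,
$$\sum_{\mathcal E}P_e\xi_e(a)^2\ge\frac{(K-1)^2}{\sum_{\mathcal E}1/P_e}\ge\frac{(K-1)^2}{5K^2}\ge\frac1{20}.$$
Turning the movers on $(K,1)$ into stayers gives a law in $\mathcal P_K$ whose network is a tree, so it satisfies the cycle condition. The two sample laws differ by at most $N/K^2$ in total variation. ∎

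*Proof of Corollary 4.1.* Let $N_0$ be the displayed expression, put $v=\varepsilon^3K$, and regard $r$ as a function of $N$. We first evaluate it at $N_0$.

- If $v\le1$, then $N_0\asymp K^{4/3}$, $t\asymp\sqrt{N_0}$ and $L\asymp1$.
- If $v>1$, then $N_0\asymp\varepsilon^2K^2/\log(2+v)$, $t\asymp N_0\varepsilon^2$ and $L\asymp\log(2+v)$.

In both cases $r(N_0)\asymp1$. Since $t/N$ decreases and $L$ increases in $N$, we have $r(AN)\le r(N)/\sqrt A$ for $A\ge1$. For a large constant $A$, the condition of Theorem 3.1(ii) therefore holds at $\lceil AN_0\rceil$, and that of part (i) holds at $\lfloor N_0/A\rfloor$.

Separating the cases $\varepsilon\le K^{-1/6}$ and $\varepsilon>K^{-1/6}$ gives $N_0\lesssim K^{5/3}+\varepsilon_0^2K^2/\log K$. Both sample sizes thus lie in the range of the theorem for small $\varepsilon_0$ and large $K$. The claim follows because $\mathrm{Err}$ is nonincreasing in $N$. ∎

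*Proof of Corollary 4.2.* Let $\varepsilon$ be the stated bound, so that $\varepsilon\le1$. By (2), $\delta^2\le c\min\{1,r\}$. The test that rejects when $\hat\varepsilon>\varepsilon$ has size at most $\eta$. By Theorem 3.1(i), the supremum of its type II error over $\rho(P)\ge\delta$ is at least $1-2\eta$. ∎
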